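\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\p}{{\rm P}}
\newcommand{\np}{{\rm NP}}
\newcommand{\rp}{{\rm RP}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\capa}{\mathrm{cap}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}
\newcommand{\prob}[3]{\begin{description}\item[Name:] #1
\item[Given:] #2 \item[Question:] #3\end{description}}

\begin{document}

\title{Sharp Price Thresholds for 3-Veto and\\ Generalized 2-Veto Bribery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fitzsimmons and Hemaspaandra (2023) used weighted matching to put priced
bribery for 2-Veto in P, and proved priced bribery for 3-Veto NP-complete
using prices that are arbitrarily far apart. We determine exactly how far
apart the prices must be, working as they do with unweighted voters and
nonunique winners. For 3-Veto, any two fixed positive prices whose ratio
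exceeds $4/3$ give NP-completeness. This cannot be improved unless
$\p=\np$: if all nonzero prices are within a factor of $4/3$, weighted
matching solves the problem. We also show that the 2-Veto result does not
survive making the two vetoes unequal. If one counts $r$ times as much as
the other, for a fixed rational $r>1$, there is a threshold of the same kind
at $\min\{2-1/r,\ (\lfloor r\rfloor+2)/(r+1)\}$. Together with earlier work,
these thresholds lead to a classification for all polynomial-time uniform
pure scoring rules and all fixed finite sets of prices. Each case is in P,
NP-complete, or equivalent to Exact Perfect Bipartite Matching.
\end{abstract}

\section{Introduction}

In the bribery problem, an agent changes some of the votes in an election so
that a preferred candidate wins~\cite{FHH09}. The problem also models
campaigning, and since some voters take more effort to persuade than others,
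it is natural to give each voter a price. Complexity results usually treat
two extremes: either all prices are equal or the prices are unrestricted.

The two extremes can differ. Lin~\cite{Lin11} showed that unpriced bribery
for 3-Veto is in \p. Fitzsimmons and Hemaspaandra~\cite{FH23} showed that the
priced problem is \np-complete, while for 2-Veto and 2-Approval it reduces to
weighted matching. Their hardness proof makes some voters cost more than the
whole budget. Hemaspaandra and Schnoor~\cite{HS16} classified unpriced
bribery for all pure scoring rules. One of their easy cases is generalized
2-Veto, in which the last two positions of a vote carry different penalties.
They also showed that, for penalties 2 and 1, the problem becomes
\np-complete if voters can be declared unbribable.

Neither hardness result says what happens when all voters are affordable and
their prices are comparable. We answer this question in terms of the
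\emph{spread} of an instance, which is its largest price divided by its
smallest nonzero price. Our contributions, all for unweighted voters in the
nonunique-winner model, are as follows.

\begin{itemize}
\item Priced bribery for 3-Veto is \np-complete for any two fixed positive
prices with ratio greater than $4/3$ (Theorem~\ref{t:3hard}), and it is in
\p\ for spread at most $4/3$ (Theorem~\ref{t:3easy}). For example, it is easy
when the prices range from 300 to 400 and hard when they are 300 and 401.

\item For generalized 2-Veto with penalties in a fixed rational ratio $r>1$,
the same holds with $4/3$ replaced by
\[
\tau(r)=\min\left\{2-\frac1r,\ \frac{\lfloor r\rfloor+2}{r+1}\right\}
\]
(Theorems~\ref{t:2hard} and~\ref{t:2easy}). This function is neither
monotone nor continuous: $\tau(r)$ tends to 1 as $r$ decreases to 1 and as
$r$ increases to 2, and yet $\tau(2)=4/3$.

\item We classify priced bribery for every polynomial-time uniform pure
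scoring rule and every fixed finite set of prices (Theorem~\ref{t:all}).
\end{itemize}

Restricted prices have been considered for other questions, such as the
complexity of swap bribery~\cite{DS12} and the approximation of
bribery~\cite{KHH19}. Our algorithms build on two known tools, the matching
construction of~\cite{FH23} and the dynamic programming of~\cite{HS16}. The
idea of concentrating on the voters who penalize the preferred candidate
comes from the unpriced algorithms~\cite{Lin11,HS16}. What is new is an
exchange argument that finds the exact spread up to which this idea works,
and reductions that give hardness as soon as that spread is exceeded.

\section{Preliminaries}

An election $(C,V)$ has $m$ candidates and $n$ voters, each of whom ranks all
of the candidates. A scoring rule supplies, for each $m$, a nonincreasing
vector of $m$ rationals. A vote gives the $i$th entry of the vector to its
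$i$th candidate, and all candidates with the highest total win.

The rule 3-Veto uses the vectors $(0,\dots,0,-1,-1,-1)$. For coprime integers
$\alpha>\beta\ge1$, the rule $(\alpha,\beta)$-Veto uses
$(0,\dots,0,-\beta,-\alpha)$; this is generalized 2-Veto with
$r=\alpha/\beta$. For these rules we count negative points as
\emph{penalties} (for 3-Veto, \emph{vetoes}), and we write $\pen(c)$ for the
total penalty of $c$. The rule First-Last uses $(1,0,\dots,0,-1)$.

\subsection{Priced Bribery}

\prob{${\cal R}$-\$Bribery~\cite{FHH09}}
{An election $(C,V)$, a price $\pi(v)\in\mathbb{N}$ for each voter $v$, a
candidate $p$, and a budget $k\in\mathbb{N}$. Numbers are written in binary.}
{Can $p$ be made an ${\cal R}$-winner by giving new votes to voters whose
prices sum to at most $k$?}

The problem is in \np\ for all rules that we consider. A bribery is
\emph{successful} if it makes $p$ a winner, whatever it costs. A voter of
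price 0 is \emph{free}, and any other voter is \emph{paid}. The spread of an
instance, or of a finite set of prices, is the largest price divided by the
smallest nonzero price. It is 1 if there is no nonzero price.

For every fixed scoring vector, priced bribery is in \p~\cite{FHH09}. So we
may ignore finitely many values of $m$, and we assume that $m\ge4$.

\subsection{Matching}

Given a multigraph and a number $b(v)$ for each vertex $v$, a \emph{perfect
$b$-matching} is a set of edges that meets each $v$ exactly $b(v)$ times.
There is none if some $b$-value is negative.

\begin{theorem}[\cite{EJ70}; see {\cite[Theorem 2]{FH23}}]\label{t:match}
In polynomial time one can decide whether a multigraph with nonnegative
integer edge weights has a perfect $b$-matching, and if so compute the least
weight of one.
\end{theorem}

Exact Perfect Bipartite Matching asks whether a bipartite graph, some of
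whose edges are red, has a perfect matching with a prescribed number of red
edges~\cite{PY82}. It is in \rp~\cite{MVV87}. Equivalence with this problem
always means equivalence under polynomial-time disjunctive truth-table
reductions, which output a list of queries and accept if some query is
positive.

\section{Two Lemmas on Prices}

The first lemma drives all of our lower bounds. It keeps the briber away from
the expensive voters even when they are only slightly more expensive.

Fix a scoring rule and a set $Z\subseteq C-\{p\}$. The \emph{value} of a vote
is the sum, over $z\in Z$, of the points it gives to $z$ minus the points it
gives to $p$. If $p$ is a winner, then the total value of the votes is at
most 0.

\begin{lemma}\label{l:force}
Let $-M<0$ be the least value that a vote can have, and let $h\ge0$. Suppose
that every voter is either \emph{cheap}, with price $\pi_1>0$ and a vote of
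value 0, or \emph{expensive}, with price $\pi_2$ and a vote of value at most
$h$. Suppose that the total value is $Mt$ and that $\pi_2/\pi_1>1+h/M$. Then
a successful bribery of cost at most $t\pi_1$ bribes exactly $t$ voters, all
of them cheap, and gives each of them a vote of value $-M$.
\end{lemma}

\begin{proof}
Say that $i$ cheap and $j$ expensive voters are bribed, and that the total
value drops by $\Delta$. Then
\[
Mt\le\Delta\le iM+j(M+h)\le\frac{M}{\pi_1}(i\pi_1+j\pi_2)\le Mt .
\]
So equality holds throughout. The third inequality is strict if $j>0$. Hence
$j=0$ and $i=t$, and each bribe lowers the value by exactly $M$.
\end{proof}

The second lemma drives the algorithms for 3-Veto and $(\alpha,\beta)$-Veto.
Call a vote \emph{hostile} if it penalizes $p$ and \emph{neutral} otherwise.
We use the same words for voters, according to their original votes.

A bribery is \emph{normal} if it bribes all free voters and all new votes
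rank $p$ first. Moving $p$ to the top of a vote helps no other candidate, so
a successful bribery can be made normal at no cost. Among the cheapest
successful normal briberies, those that bribe the fewest paid neutral voters
are called \emph{lean}. A lean bribery always exists, since bribing everyone
succeeds.

Given a successful normal bribery, let $U$ be the collection of unbribed
hostile voters, and let $B$ be the collection of new votes cast by the bribed
paid neutral voters. All of $p$'s remaining penalty comes from $U$. A
\emph{$\tau$-trade} consists of $W\subseteq U$ and a nonempty $E\subseteq B$
such that
\begin{itemize}
\item $\|W\|+\|E\|\le\|B\|$,
\item $(\tau-1)\|W\|\le\|E\|$, and
\item $p$ is still a winner after $W$ and $E$ are deleted from the bribed
election.
\end{itemize}

\begin{lemma}\label{l:trade}
If the spread is at most $\tau$, then a lean bribery has no $\tau$-trade.
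\end{lemma}

\begin{proof}
Suppose that $(W,E)$ is a $\tau$-trade. Choose $E'\subseteq B-E$ with
$\|E'\|=\|W\|$. Bribe the voters of $W$ to cast the votes of $E'$, and stop
bribing the voters who were casting $E\cup E'$. The resulting collection of
votes arises from the bribed election by deleting $W$ and $E$ and adding
neutral votes. So the new bribery is successful, and it is normal.

If $\pi_0$ is the smallest nonzero price, the cost changes by at most
$\tau\pi_0\|W\|-\pi_0(\|W\|+\|E\|)\le0$. Fewer paid neutral voters are
bribed, which contradicts leanness.
\end{proof}

\section{The Threshold for 3-Veto-\$Bribery is 4/3}

We begin by strengthening Theorem~5 of~\cite{FH23}.

\begin{theorem}\label{t:3hard}
Fix positive integers $\pi_1,\pi_2$ with $\pi_2/\pi_1>4/3$. Then
3-Veto-\$Bribery with prices in $\{\pi_1,\pi_2\}$ is \np-complete.
\end{theorem}

\begin{proof}
As in~\cite{FH23}, we reduce from the following \np-complete
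problem~\cite{Gon85}.

\prob{Restricted Exact Cover by 3-Sets (RX3C)}
{A set $X$ of size $3t$, $t\ge1$, and a collection ${\cal S}$ of 3-element
subsets of $X$ that contains each element exactly three times.}
{Are there $t$ pairwise disjoint sets in ${\cal S}$?}

The candidates are $X\cup\{p,z_1,z_2,z_3\}$, the budget is $t\pi_1$, and
there are three groups of voters.
\begin{itemize}
\item For each $S\in{\cal S}$, one voter of price $\pi_1$ vetoes $S$.
\item For each pair $i<j$, there are $t$ voters of price $\pi_2$ who veto
$p$, $z_i$, and $z_j$.
\item Partition $X$ arbitrarily into triples. Each triple is vetoed by $3t-2$
voters of price $\pi_2$.
\end{itemize}
So $p$ has $3t$ vetoes, each $z_i$ has $2t$, and each element of $X$ has
$3t+1$.

If there are $t$ disjoint sets, bribe their voters to veto $z_1,z_2,z_3$.
Then every candidate has $3t$ vetoes, and $p$ wins.

Conversely, apply Lemma~\ref{l:force} with $Z=\{z_1,z_2,z_3\}$, $M=3$, and
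$h=1$. Its hypotheses hold because the $3t$ hostile votes have value 1 and
all other votes have value 0. So a successful bribery within the budget makes
$t$ voters of the first group veto $Z$ and changes nothing else. No element
of $X$ can afford to lose two vetoes, so the $t$ sets are disjoint.
\end{proof}

We next show that $4/3$ is the right constant.

\begin{lemma}\label{l:three}
For 3-Veto with spread at most $4/3$, a lean bribery bribes at most three
paid neutral voters.
\end{lemma}

\begin{proof}
Suppose that $\|B\|\ge4$. We find a $4/3$-trade, contradicting
Lemma~\ref{l:trade}. Let $E$ consist of one vote from $B$, say one that
vetoes $c_1,c_2,c_3$. For each $i$, if some voter in $U$ does not veto $c_i$,
put one such voter in $W$. Since $\|W\|\le3$, the two size conditions hold.

Deleting $W$ and $E$ removes exactly $\|W\|$ vetoes from $p$. A candidate
outside $\{c_1,c_2,c_3\}$ loses at most $\|W\|$ vetoes. If a voter was chosen
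for $c_i$, then $c_i$ loses at most $(\|W\|-1)+1$. If none was chosen, then
every remaining vote that vetoes $p$ also vetoes $c_i$. So $p$ still wins.
\end{proof}

\begin{example}
The number three is best possible for all prices $0<\pi_1<\pi_2$, however
close. Apply the construction of Theorem~\ref{t:3hard} to a positive instance
with $t=3$. The total value is 9 and one bribe lowers it by at most 4, so at
least three voters must be bribed. Cost $3\pi_1$ is achievable. Hence every
cheapest successful bribery bribes three cheap voters, all of whom are
neutral.
\end{example}

\begin{theorem}\label{t:3easy}
3-Veto-\$Bribery on instances of spread at most $4/3$ is in \p.
\end{theorem}

\begin{proof}
Let $V_p$ be the collection of hostile voters. We try every choice of the
collection $V_0$ of bribed neutral voters and of the number $\ell$ of bribed
hostile voters. By Lemma~\ref{l:three}, we may take $V_0$ to consist of the
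free neutral voters and at most three others, so there are polynomially many
choices.

Let $L=\|V_0\|+\ell$ be the number of new votes, and let $F=\|V_p\|-\ell$ be
the final number of vetoes for $p$. Let $v_c$ be the number of vetoes for $c$
in $V-V_0$. A hostile voter vetoes only two candidates besides $p$, so we can
adapt the 2-Veto construction of~\cite{FH23}.

\medskip\noindent{\bf The graph.} The vertices are $(C-\{p\})\cup\{x,y\}$.
\begin{itemize}
\item A voter $v$ who vetoes $p,c,c'$ gives a voter-edge $(c,c')$ of weight
$\pi(v)$.
\item Each $c\in C-\{p\}$ has $b(c)=v_c+L-F$. It is joined to $y$ by $L$
edges and to $x$ by $b(c)$ edges, all of weight 0.
\item $b(y)=(m-4)L$ and $b(x)=\sum_{c\in C-\{p\}}b(c)-2\ell-b(y)$.
\end{itemize}
We discard this choice of $V_0$ and $\ell$ if a $b$-value is negative.

\medskip\noindent{\bf Correctness.} Take a perfect $b$-matching. Summing the
degrees of the candidates shows that it has exactly $\ell$ voter-edges. Let
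$\widehat v_c$ of them meet $c$, and let $g_c$ be the number of edges $(c,y)$
that are \emph{not} in the matching. The degree condition at $c$ gives
$\widehat v_c+L-g_c\le b(c)$. With the degree condition at $y$, we obtain
\begin{equation}\label{e:cond}
0\le g_c\le L,\qquad \sum_{c\ne p}g_c=3L,\qquad v_c-\widehat v_c+g_c\ge F .
\end{equation}
Write a list in which each $c$ occurs $g_c$ times in a row, and deal its
entries cyclically to $L$ voters. Since $g_c\le L$, each voter receives three
different candidates to veto. Giving these votes to $V_0$ and to the $\ell$
matched voters makes $p$ a winner. The cost is $\pi(V_0)$ plus the weight of
the matching.

Conversely, take a successful normal bribery with these $V_0$ and $\ell$. Let
$\widehat v_c$ count the bribed hostile voters who vetoed $c$, and let $g_c$
count the new vetoes for $c$. Then~\eqref{e:cond} holds. Choose the $\ell$
corresponding voter-edges and, for each $c\neq p$, choose $L-g_c$ edges
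$(c,y)$ and $v_c-\widehat v_c+g_c-F$ edges $(c,x)$. This meets each $b(c)$
and $b(y)$, and therefore $b(x)$, exactly. In particular, no $b$-value is
negative.

So we accept if, for some choice, there is a perfect $b$-matching of weight
at most $k-\pi(V_0)$. By Theorem~\ref{t:match}, this takes polynomial time.
\end{proof}

\section{The Threshold for $(\alpha,\beta)$-Veto-\$Bribery}

Throughout this section, $\alpha>\beta\ge1$ are fixed coprime integers. Put
\[
d=\lfloor\alpha/\beta\rfloor+1,\qquad g=d\beta-\alpha,\qquad
\tau=\tau(\alpha/\beta)
=1+\min\left\{\frac{\alpha-\beta}{\alpha},\ \frac{g}{\alpha+\beta}\right\}.
\]
Then $d\ge2$ and $1\le g\le\beta$. The two terms of the minimum come from the
two kinds of hostile voters: those who rank $p$ last and those who rank $p$
next to last.

\subsection{Hardness Above the Threshold}

We use an intermediate problem in which an arc $(u,v)$ puts load $\alpha$ on
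$u$ and load $\beta$ on $v$.

\prob{$(\alpha,\beta)$-Packing}
{A loopless directed multigraph, a capacity $\capa(v)\in\mathbb{N}$ in unary
for each vertex $v$, and a number $t$ that is at most the number of arcs.}
{Are there $t$ arcs that put total load at most $\capa(v)$ on each $v$?}

\begin{lemma}\label{l:pack}
$(\alpha,\beta)$-Packing is \np-hard.
\end{lemma}

\begin{proof}
We reduce from 3-Dimensional Matching~\cite{Kar72}. We are given disjoint
sets $X_1,X_2,X_3$ of size $q$ and $\nu\ge q$ triples from
$X_1\times X_2\times X_3$, and we ask whether some of the triples cover each
element exactly once.

The elements become vertices, with capacity $\beta$ in $X_1$ and capacity
$\alpha$ in $X_2\cup X_3$. Add a vertex $s$ of capacity
$\alpha((\alpha-1)\nu-q)$ and a vertex $s'$ of capacity $\beta(\beta-1)\nu$.
For each triple $(x_1,x_2,x_3)$, add new vertices $u$ and $v$ of capacity
$\alpha\beta$ and two groups of arcs.
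\begin{itemize}
\item The $\alpha+\beta$ \emph{on-arcs} are $(x_2,u)$, $(x_3,u)$, $(v,x_1)$,
$\alpha-2$ copies of $(s,u)$, and $\beta-1$ copies of $(v,s')$.
\item The $\alpha+\beta-1$ \emph{off-arcs} are $(u,v)$, $\beta-1$ copies of
$(u,s')$, and $\alpha-1$ copies of $(s,v)$.
\end{itemize}
Let $t=(\alpha+\beta-1)\nu+q$. The capacities sum to $(\alpha+\beta)t$.

Given a cover, take the on-arcs of its $q$ triples and the off-arcs of all
other triples. These $t$ arcs fill every capacity exactly.

Conversely, $t$ arcs that respect the capacities must fill them all exactly.
By coprimality, the only solutions of $\alpha i+\beta j=\alpha\beta$ in
nonnegative integers are $(\beta,0)$ and $(0,\alpha)$. So the chosen arcs at
$u$ are either precisely its on-arcs or precisely its off-arcs, and the same
holds at $v$. The arc $(u,v)$ forces the two choices to agree. Each element
is filled by exactly one arc, so the triples whose on-arcs are chosen form a
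cover.
\end{proof}

\begin{theorem}\label{t:2hard}
Fix positive integers $\pi_1,\pi_2$ with $\pi_2/\pi_1>\tau(\alpha/\beta)$.
Then $(\alpha,\beta)$-Veto-\$Bribery with prices in $\{\pi_1,\pi_2\}$ is
\np-complete.
\end{theorem}

\begin{proof}
Write $[c,c']$ for a vote that gives penalty $\alpha$ to $c$ and $\beta$ to
$c'$. Take an instance of $(\alpha,\beta)$-Packing with $a$ arcs, and let
$N=\alpha a+\alpha\beta$. The candidates are the vertices together with
$p,z_1,\dots,z_d,o_1,o_2$, and the budget is $t\pi_1$.

Each arc $(u,v)$ gives a voter $[u,v]$ of price $\pi_1$. All other voters
have price $\pi_2$. The hostile voters depend on the prices.
\begin{enumerate}
\item[(i)] If $\pi_2/\pi_1>1+(\alpha-\beta)/\alpha$, add $N$ voters
$[p,z_1]$, and let $F=\alpha N$.
\item[(ii)] Otherwise $\pi_2/\pi_1>1+g/(\alpha+\beta)$. Add $N$ voters
$[z_i,p]$ for each $i\le d$, and let $F=d\beta N$.
\end{enumerate}
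In both cases $\pen(p)=F$. Next, add voters of the forms $[c,o_1]$ and
$[o_1,c]$, where $c$ is a vertex or some $z_i$, to reach
\[
\pen(z_1)=F-\alpha t,\qquad \pen(z_2)=F-\beta t,\qquad
\pen(z_i)=F\quad(i\ge3),
\]
and $\pen(v)=F+\capa(v)$ for each vertex $v$. To see that this is possible,
note that before this step each $z_i$ has penalty at most $F-N$ and each
vertex has penalty at most $\alpha a$. So each missing amount is at least
$N-\alpha a=\alpha\beta$, and every such integer is a nonnegative integer
combination of $\alpha$ and $\beta$. Finally, add $F$ voters $[o_1,o_2]$, so
that $o_1$ and $o_2$ have penalty at least $F$. The election has polynomial
size.

If $t$ arcs respect the capacities, bribing their voters to vote $[z_1,z_2]$
makes $p$ a winner.

For the converse we apply Lemma~\ref{l:force}. In case~(i), take $Z=\{z_1\}$,
$M=\alpha$, and $h=\alpha-\beta$. In case~(ii), take $Z=\{z_1,\dots,z_d\}$,
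$M=\alpha+\beta$, and $h=g$. In both cases, cheap votes have value 0, hostile
votes have value $h$, and all other votes have value at most 0. The total
value is $\sum_{z\in Z}(F-\pen(z))=Mt$.

So a successful bribery within the budget bribes the voters of exactly $t$
arcs and no one else. The penalty of $p$ does not drop, so $z_1$ and $z_2$
need the entire penalty $(\alpha+\beta)t$ of the new votes. Each vertex $v$
therefore ends with penalty $F+\capa(v)$ minus its load from the $t$ arcs.
Since $p$ wins, this load is at most $\capa(v)$.
\end{proof}

\subsection{An Algorithm up to the Threshold}

\begin{lemma}\label{l:const}
There is a constant $K$, depending only on $\alpha$ and $\beta$, such that
for $(\alpha,\beta)$-Veto with spread at most $\tau$, a lean bribery bribes
fewer than $K$ paid neutral voters.
\end{lemma}

\begin{proof}
Let $w=\alpha(\alpha+\beta)$ and $e=\alpha g$. Both are multiples of
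$\alpha$, and
\[
(\alpha+\beta)e=gw,\qquad (\tau-1)w\le e,\qquad \alpha e\le\beta w .
\]
Put
\[
R=w(w+2e),\quad Q=d(\alpha w+\alpha^2+\beta R),\quad
K=(d+1)^2e+w+2(\alpha+R+Q).
\]
Suppose that $\|B\|\ge K$. We find a $\tau$-trade, contradicting
Lemma~\ref{l:trade}. In every case below, $\|W\|+\|E\|\le K$.

Penalties refer to the bribed election. Split $U$ into $U_1$, the voters who
rank $p$ last, and $U_2$, those who rank $p$ next to last. The
\emph{partner} of a hostile voter is the other candidate she penalizes. Let
$A$ be the set of candidates who are the partner of at least $w$ voters in
$U_2$.

\medskip\noindent{\bf Case 1:} $\|U\|\le\alpha+R+Q$.
Take $W=U$, and let $E$ be any $\alpha+R+Q$ votes from $B$. After the
deletion $p$ has penalty 0. Since $\tau\le2$, this is a $\tau$-trade.

\medskip\noindent{\bf Case 2:} $\|U_1\|\ge\alpha$.
Take $\alpha$ voters from $U_1$ and any $\alpha-\beta$ votes from $B$. Then
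$p$ loses penalty $\alpha^2$, and any other candidate loses at most
$\alpha\beta+(\alpha-\beta)\alpha=\alpha^2$. Since
$(\tau-1)\alpha\le\alpha-\beta$, this is a $\tau$-trade.

\medskip
In the remaining cases, $W$ consists of $w$ voters from $U_2$ and $E$
consists of $e$ votes. So $p$ loses penalty $\beta w$. A candidate who is not
the partner of a voter in $W$ loses at most $\alpha e\le\beta w$, and so only
the partners need to be checked.

\medskip\noindent{\bf Case 3:} The voters in $U_2$ have at least $w+2e$
different partners.
Choose $E$ arbitrarily. Choose $W$ with $w$ different partners, none of whom
is penalized by $E$. Each partner loses $\alpha\le\beta w$.

\medskip\noindent{\bf Case 4:} Some $c\in A$ has
$\pen(c)\ge\pen(p)+\alpha w$.
Choose $E$ arbitrarily, and take $w$ voters with partner $c$. Then $c$ loses
at most $\alpha w+\beta w$, and so its penalty stays at least that of $p$.

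\medskip\noindent{\bf Case 5:} $\|A\|\ge d$.
Fix $D\subseteq A$ of size $d$. Classify the votes in $B$ by the penalties
they give to the members of $D$. There are at most $(d+1)^2$ classes, so we
can choose $E$ within one class. The total penalty $\lambda_c$ that $E$ gives
to $c\in D$ is then $0$, $\beta e$, or $\alpha e$. Hence
$q_c=(\beta w-\lambda_c)/\alpha$ is an integer between 0 and $w$, and
\[
\sum_{c\in D}q_c\ \ge\ \frac{d\beta w-(\alpha+\beta)e}{\alpha}
=\frac{(d\beta-g)w}{\alpha}=w .
\]
So we can choose $W$ with all partners in $D$ and with at most $q_c$ voters
whose partner is $c$. Each $c\in D$ loses at most
$\alpha q_c+\lambda_c=\beta w$.

\medskip\noindent{\bf Case 6:} None of the previous cases applies.
Let $u$ be the number of voters in $U_2$ with a partner in $A$. Since Case~3
fails, at most $R$ voters in $U_2$ have a partner outside $A$. Since Cases~1
and~2 fail, it follows that
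\[
u>Q\qquad\text{and}\qquad\pen(p)\le\alpha^2+\beta R+\beta u .
\]
Let $\mu$ be the total penalty that $B$ gives to the members of $A$. Since
Cases~4 and~5 fail,
\[
\alpha u+\mu\ \le\ \sum_{c\in A}\pen(c)\ \le\ \|A\|\,(\pen(p)+\alpha w)
\ \le\ \|A\|\beta u+Q .
\]
Thus $(\alpha-\|A\|\beta)u+\mu\le Q$. As $\|A\|\le d-1$, the coefficient of
$u$ is a nonnegative integer, and as $u>Q$, it must be 0. So
$\|A\|\beta=\alpha$ and $\mu\le Q$.

At most $Q$ votes in $B$ penalize a member of $A$, so we can choose $E$ among
the other votes. For each $c\in A$, put $\beta w/\alpha$ voters with partner
$c$ in $W$. Then $\|W\|=w$, and each partner loses exactly $\beta w$.
\end{proof}

\begin{theorem}\label{t:2easy}
For fixed $\alpha$ and $\beta$, $(\alpha,\beta)$-Veto-\$Bribery on instances
of spread at most $\tau(\alpha/\beta)$ is in \p.
\end{theorem}

\begin{proof}
We try every collection $V_0$ that consists of the free neutral voters and
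fewer than $K$ paid neutral voters. By Lemma~\ref{l:const}, one of these is
the collection of neutral voters bribed by a lean bribery. We also try all
numbers $\ell_1$ and $\ell_2$ of bribed voters who rank $p$ last and next to
last, respectively. Let $L=\|V_0\|+\ell_1+\ell_2$, let $v_c$ be the penalty
of $c$ in $V-V_0$, and let $F=v_p-\alpha\ell_1-\beta\ell_2$.

For each $c\ne p$ we choose four nonnegative integers. We bribe $i_c$ of the
voters $[p,c]$ and $j_c$ of the voters $[c,p]$, taking the cheapest of each
kind. The new votes rank $c$ last $x_c$ times and next to last $y_c$ times.
We require that there are enough voters of each kind, that
\[
x_c+y_c\le L\qquad\text{and}\qquad
v_c-\beta i_c-\alpha j_c+\alpha x_c+\beta y_c\ge F,
\]
and that the $i_c$, $j_c$, $x_c$, and $y_c$ sum to $\ell_1$, $\ell_2$, $L$,
and $L$, respectively.

Every successful normal bribery with these $V_0,\ell_1,\ell_2$ satisfies the
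requirements. They are also sufficient, by an argument from~\cite{HS16}. We
must pair the $L$ last places with the $L$ next-to-last places so that no
pair names one candidate twice. A set of last places that involves two
candidates is compatible with all $L$ next-to-last places. A set that
involves only $c$ is compatible with $L-y_c\ge x_c$ of them. So Hall's
theorem gives the pairing.

Different candidates interact only through the four sums. We process the
candidates one at a time, keeping the least cost for each of the at most
$(n+1)^4$ tuples of partial sums. This finds the cheapest solution in
polynomial time, and we compare its cost with $k-\pi(V_0)$.
\end{proof}

\section{Pushing the Boundary to All Pure Scoring Rules}

A scoring rule is \emph{pure} if each of its vectors arises from the next one
by deleting an entry. It is \emph{polynomial-time uniform} if the vector of
length $m$ can be computed in time polynomial in $m$. We identify two rules
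if, for all but finitely many $m$, their vectors agree up to a shift and a
positive scaling. Hemaspaandra and Schnoor proved the following.

\begin{theorem}[{\cite[Theorem 3.1]{HS16}}]\label{t:HS}
Unpriced bribery is \np-complete for every polynomial-time uniform pure
scoring rule other than the trivial rule $(0,\dots,0)$, 1-Approval
$(1,0,\dots,0)$, 2-Approval $(1,1,0,\dots,0)$, 1-Veto $(0,\dots,0,-1)$,
2-Veto $(0,\dots,0,-1,-1)$, 3-Veto, the rules $(\alpha,\beta)$-Veto, and
First-Last.
\end{theorem}

Of these exceptions, only First-Last remains to be treated with prices.
Fitzsimmons and Hemaspaandra~\cite{FH22} connected control by replacing
voters under this rule to exact matching. Lemma~\ref{l:force} lets us carry
their ideas over to bribery with any two distinct positive prices. We use two
facts.
\begin{enumerate}
\item[(a)] Exact Perfect Bipartite Matching has a disjunctive truth-table
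reduction to the following problem: does a given loopless digraph have a set
of exactly $t$ arcs in which each vertex has equal indegree and outdegree?
(See~\cite{PY82} and the proof of Theorem~1 in~\cite{FH22}.)
\item[(b)] Deciding whether a bipartite multigraph has a perfect $b$-matching
with a prescribed number of red edges reduces to Exact Perfect Bipartite
Matching~\cite[Theorem 5]{FH22}.
\end{enumerate}

\begin{lemma}\label{l:FL}
Fix a finite nonempty set $\Pi\subseteq\mathbb{N}$. First-Last-\$Bribery with
prices in $\Pi$ is in \p\ if $\Pi$ has spread 1, and is equivalent to Exact
Perfect Bipartite Matching otherwise.
\end{lemma}

\begin{proof}
First-Last scores sum to 0, so a winner has a nonnegative score.

\medskip\noindent{\bf Lower bound.} Let $0<\pi_1<\pi_2$ be in $\Pi$, and fix
$j\ge1$ with $\pi_2/\pi_1>1+1/(j+1)$. We reduce from the problem in~(a). The
candidates are the vertices and $p,z_1,\dots,z_j,o$, and the budget is
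$t\pi_1$. Each arc $(u,v)$ gives a voter $u>\cdots>v$ of price $\pi_1$. Using
voters $c>\cdots>o$ and $o>\cdots>c$ of price $\pi_2$, with $c\ne p$, set the
score of $z_1$ to $2t$, and set the scores of the other $z_i$ and of all
vertices to $t$. Then $p$ has score 0 and $o$ has score at most 0.

If $t$ arcs are as in~(a), bribing their voters to vote $p>\cdots>z_1$ makes
$p$ a winner. Conversely, Lemma~\ref{l:force} applies with
$Z=\{z_1,\dots,z_j\}$, $M=j+1$, and $h=1$. So a successful bribery within the
budget makes the voters of exactly $t$ arcs rank $p$ first and a member of
$Z$ last. Then $p$ has score $t$, so in these arcs no vertex has indegree
greater than its outdegree. Summing over the vertices gives equality
everywhere.

\medskip\noindent{\bf Upper bound.} Let $s_c$ be the initial score of $c$.
For $0\le L,T\le n$, define a bipartite multigraph $G_{L,T}$ with sides
$C\cup\{x\}$ and $\{c':c\in C\}\cup\{y\}$.
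\begin{itemize}
\item Each voter $c_1>\cdots>c_2$ gives a voter-edge $(c_1,c_2')$.
\item There are $3n$ copies of $(c,c')$ for each $c$, and $3n$ copies each of
$(c,y)$ and $(x,c')$ for each $c\ne p$.
\item $b(c')=3n$ for each $c$, $b(c)=3n+s_c-T$ for $c\ne p$,
$b(p)=3n+s_p+L-T$, $b(x)=mT$, and $b(y)=L$.
\end{itemize}
Consider a perfect $b$-matching whose voter-edges represent $S\subseteq V$.
Say that it has $y_c$ edges $(c,y)$ and $x_c$ edges $(x,c')$, and let
$\bar s_c$ be the score of $c$ in $V-S$. Subtracting the degree conditions at
$c$ and $c'$ gives
\[
\bar s_c-y_c=T-x_c\quad(c\ne p),\qquad \bar s_p+L=T .
\]
Since the $y_c$ sum to $L$, the collection $S$ has the following property.
\begin{quote}
$(*)$ There are $L$ votes with $p$ first that, together with $V-S$, make $p$
a winner.
\end{quote}
Conversely, suppose that bribing a collection $S$ of $L$ voters to rank $p$
first makes $p$ a winner with score $T$. Let $y_c$ count the new last places
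of $c$, and define $x_c$ by the displayed equation. Then $0\le x_c\le2n$ and
$\sum_{c\neq p} x_c=mT$. So the voter-edges of $S$ and these edges extend, by
edges $(c,c')$, to a perfect $b$-matching of $G_{L,T}$.

It remains to enforce $\|S\|=L$ and the budget. Replace the edge of each
voter $v$ by a path that alternates red and nonred edges, starts and ends
with a red edge, and has $1+(n+1)\pi(v)$ red edges. Its inner vertices get
$b$-value 1. As $\Pi$ is fixed, the graph has polynomial size. A matching
that represents $S$ now has $\|S\|+(n+1)\pi(S)$ red edges, and this number
determines both $\|S\|$ and $\pi(S)$. Using~(b), we ask for exactly
$L+(n+1)\kappa$ red edges, for all $L$ and $T$ and all integers
$0\le\kappa\le\min(k,n\max\Pi)$.

\medskip\noindent{\bf Spread 1.} Let $V_0$ be the collection of free voters,
and let $k'$ be the largest number of paid voters that we can afford. If at
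most $k'$ paid voters do not rank $p$ first, accept. Otherwise, let
$L=\|V_0\|+k'$. A successful bribery within the budget can be extended to a
normal one that bribes exactly $L$ voters.

Accept if, for some $T$, the graph $G_{L,T}$ has a perfect $b$-matching that
contains the edges of $V_0$ and at most $k'$ other voter-edges. To test this,
delete the edges of $V_0$, lower the $b$-values accordingly, and apply
Theorem~\ref{t:match}. All positive instances are accepted.

Suppose that we accept. Then some $S\supseteq V_0$ with $\|S\|\le L$
satisfies $(*)$. We show that if $\|S\|<L$, then $S$ can be enlarged by one
voter without losing $(*)$. Repeating this yields a successful bribery within
the budget.

Pick one of the $L$ votes, say $p>\cdots>c$. If some voter in $V-S$ ranks $c$
first, let $v$ be such a voter. If not, then $c$ has a negative score, and we
let $v$ be any voter in $V-S$ who does not rank $p$ first. One exists, since
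$S$ has fewer than $k'$ paid voters. Add $v$ to $S$, and replace the picked
vote by the vote of $v$ with $p$ moved to the top. The score of $p$ does not
drop. No other score rises, except that in the second situation the score of
$c$ may rise by one, to at most 0. So $p$ still wins.
\end{proof}

\begin{theorem}\label{t:all}
Fix a polynomial-time uniform pure scoring rule ${\cal R}$ and a finite set
$\Pi\subseteq\mathbb{N}$ that contains a positive number. Let $\sigma$ be the
spread of $\Pi$. The complexity of ${\cal R}$-\$Bribery with prices in $\Pi$
is as follows.
\begin{center}\upshape
\begin{tabular}{p{3.9cm}lp{3.9cm}}
\hline
Rule & In \p\ for & Otherwise\\
\hline
trivial, 1- and 2-Approval, 1- and 2-Veto & all $\sigma$ & \\
3-Veto & $\sigma\le4/3$ & \np-complete\\
$(\alpha,\beta)$-Veto & $\sigma\le\tau(\alpha/\beta)$ & \np-complete\\
First-Last & $\sigma=1$ & equivalent to Exact Perfect Bipartite Matching\\
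\hline
\end{tabular}
\end{center}
For every other rule, the problem is \np-complete.
\end{theorem}

\begin{proof}
Under the trivial rule everyone wins. Priced bribery is in \p\ for
1-Approval~\cite{FHH09}, for 1-Veto~\cite{Lin11}, and for 2-Approval and
2-Veto~\cite{FH23}. The next two rows are Theorems~\ref{t:3hard},
\ref{t:3easy}, \ref{t:2hard}, and~\ref{t:2easy}, where $\pi_1$ and $\pi_2$
are the smallest and largest positive members of $\Pi$. The last row is
Lemma~\ref{l:FL}. For any other rule, give all voters the same positive price
and apply Theorem~\ref{t:HS}.
\end{proof}

The omitted case $\Pi=\{0\}$ is trivial. A recent preprint of Du~\cite{Du26}
claims that Exact Perfect Bipartite Matching is in \p. We do not use that
claim; with it, Theorem~\ref{t:all} becomes a dichotomy between \p\ and
\np-complete.

\section{Conclusion}

The hardness of priced bribery for 3-Veto needs only two prices with ratio
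greater than $4/3$, and weighted matching handles every instance of spread at
most $4/3$. Each rule $(\alpha,\beta)$-Veto has a threshold of its own,
strictly greater than 1. Our algorithm for these rules has an exponent that
grows with $\alpha$ and $\beta$, and we leave open whether this can be
avoided.

The choice of winner model matters for these results. If $p$ must be the only
winner, then 3-Veto bribery is \np-complete even without prices. To see this,
take one voter for each of the $3t$ sets of an RX3C instance, add $p$ and
$6t$ further candidates with no vetoes, and allow $2t$ bribes. Every
candidate other than $p$ needs a veto. The added candidates use up all of the
new vetoes, so $p$ can win alone exactly when the $t$ unbribed voters can be
chosen to form an exact cover.

\end{document}
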